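# A Smoothness Transition in the Distribution of Predicted Spatial Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predicted surface is often judged by how well it reproduces the distribution of the values of the true surface. Thakur (2024) reported, from simulations with a localized neural network, that observed and predicted distributions approach each other faster on rougher surfaces, although such surfaces are harder to predict. This article determines the best possible rate for the distribution of values over a region. For a planar Gaussian field of Matérn smoothness $\nu$ observed at $N$ sites, the smallest expected Kullback–Leibler divergence, over all fixed designs and all estimators, is of order $N^{-(1+|\nu-1|)/2}$. The same holds for squared Hellinger distance. At $\nu=1,2$ the order is determined up to a factor $N^{o(1)}$. Thus roughness helps below $\nu=1$ and hurts above it. For $\nu>1$ we prove that every sufficiently localized predictor that preserves linear trends has expected squared Hellinger error of at most the order of its prediction error, whatever its architecture. For $\nu\le1$, localized linear predictors attain the optimal exponent when $\nu\ge2/5$, while least squares maps fail to do so when $\nu<2/5$.

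## 1 Introduction

Neural networks have become a standard tool of spatial prediction. Chen et al. [7] use spatial basis functions as inputs, Wang et al. [19] use neighboring observations, and Zhan and Datta [20] build the spatial covariance into the loss. Thakur [18] fits a two-layer deep neural network (2-DNN) at each location of a lattice, with the data in a growing neighborhood as inputs. Bevilacqua and Araya [5] compare nonlinear prediction with kriging for transformed Gaussian fields. This theory mainly concerns squared error, under which a smoother surface is easier to predict.

Thakur [18] also examines the Kullback–Leibler (KL) divergence between the distributions of observed and predicted data. His simulations suggest that it vanishes faster when the Matérn smoothness is smaller, and he leaves the influence of the variogram parameters as an open problem. His corollary on this divergence takes the distribution over replicates at a single site. For a Gaussian field of variance $v$ and a least squares predictor with error variance $\sigma^2$, the limiting laws are then $N(0,v)$ and $N(0,v-\sigma^2)$. Their divergence is of order $\sigma^4$, so in that formulation smoothness helps again.

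We study instead the distribution of the values of one realization over the region. It gives the proportion of the area above each threshold, and it is the target of the subsampling method of Lahiri et al. [15]. Its distortion by kriging is known as the smoothing effect [13]. Its density is the local time of the field, and irregular paths are known to have regular local times [4, 10].

Optimal mean square rates for recovering a local time are known for Brownian motion and symmetric stable processes [2, 11], where rougher paths give faster rates. Altmeyer [1] has upper bounds for fractional Brownian motion. These results concern nondifferentiable functions of one variable. For smooth functions, Ditkowski et al. [8] bound the density error of a surrogate when the gradient stays away from zero and is itself well approximated. They show that a small prediction error alone is not enough, and they leave open the case with critical points. To our knowledge, the following questions have remained unanswered.

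- **Question 1.** *What is the optimal KL rate for the distribution of a random surface, and how does it depend on the smoothness?*
- **Question 2.** *When does an accurate localized network also have the right distribution, given that its map need not even be continuous?*
- **Question 3.** *When does the smoothing effect cost a power of the sample size?*

Theorems 1, 2 and 3 address these questions in turn. The main tool for smooth surfaces is an identity special to the plane. After integration over all linear trends, the squared $L^2$ distance between the densities of two surfaces equals $4\pi^2$ times the $L^1$ distance between the surfaces.

Section 2.1 describes the sampling design and the predictors. Section 2.2 states the rates, and Section 2.3 shows how any predicted map can be corrected to attain them. Section 3 discusses bounded and unbounded domains. The proofs of the theorems are in the appendices.

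## 2 Methodology

### 2.1 Localized DNN

#### 2.1.1 Spatial Sampling Regions

The sampling region is $\mathcal R=[0,\lambda]^2$ with $\lambda\ge1$. We take $\lambda=1$ except in Theorem 4 and its proof. A design is a finite nonrandom set $X\subset\mathcal R$. The lattice design is $X_\eta=\eta\mathbb Z^2\cap\mathcal R$, where $\eta$ is small and $\lambda/\eta$ is an integer.

**Assumption 2.1.** $Y$ is a centered, stationary, continuous Gaussian field on $\mathbb R^2$. For some $\nu>0$ its spectral density satisfies $f(\omega)\asymp(1+|\omega|^2)^{-\nu-1}$.

This covers every Matérn covariance. For a measurable surface $g$ and a set $S\subset\mathcal R$, put

$$\mu_{g,S}(A)=\lambda^{-2}\,|\{s\in S:g(s)\in A\}|,$$

where $|\cdot|$ denotes Lebesgue measure. The *spatial distribution* of $g$ is $\mu_g=\mu_{g,\mathcal R}$, and $\ell_g$ denotes its density when there is one. We use KL divergence and the squared Hellinger distance

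$$\mathrm H^2(\mu,\mu')=\int\big(\sqrt{d\mu}-\sqrt{d\mu'}\big)^2\le \mathrm{KL}(\mu\|\mu').$$

An estimator $\hat\mu$ is a probability measure computed from $Y|_X$. It may also use the law of $Y$ and any data independent of $Y$, such as training replicates. We condition on such data throughout.

Let $m(s)$ and $\sigma^2(s)$ be the kriging mean and variance. The estimator

$$\bar\mu=E\big[\mu_Y\mid Y|_X\big]=\lambda^{-2}\int_{\mathcal R}N\big(m(s),\sigma^2(s)\big)\,ds$$

minimizes the expected KL divergence, because

$$E\,\mathrm{KL}(\mu_Y\|\hat\mu)=E\,\mathrm{KL}(\mu_Y\|\bar\mu)+E\,\mathrm{KL}(\bar\mu\|\hat\mu).\tag{1}$$

#### 2.1.2 Spatial DNN

Let $\mathcal N(s,\delta)=\{x\in X:|x-s|\le\delta\}$. A *localized predictor* of radius $\delta$ is a map $\hat Y=\mathcal TY$ for which $\mathcal Tg(s)$ is a measurable function of $s$ and of the values of $g$ on $\mathcal N(s,\delta)$. It is *trend preserving* if

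$$\mathcal T(g+p)=\mathcal Tg+p\quad\text{for every }g\text{ and every affine function }p.$$

The localized 2-DNN of [18] acquires this property after detrending. If $p_s$ is the least squares plane through the data in $\mathcal N(s,\delta)$, take

$$\hat Y(s)=p_s(s)+F_s\big(\{Y(x)-p_s(x)\}_{x\in\mathcal N(s,\delta)}\big).\tag{2}$$

Here $F_s$ is an arbitrary network, which may differ from one location to the next. Local polynomial interpolation has the form (2) with $F_s$ linear.

### 2.2 Asymptotic Analysis

Let $\mathfrak K_N$ and $\mathfrak H_N$ be the infima of $E\,\mathrm{KL}(\mu_Y\|\hat\mu)$ and $E\,\mathrm H^2(\mu_Y,\hat\mu)$ over all designs with at most $N$ points and all estimators. Assumption 2.1 is in force in every statement.

**Theorem 1 (Optimal rate).** *If $\nu\notin\{1,2\}$, then as $N\to\infty$*

$$\mathfrak H_N\asymp\mathfrak K_N\asymp N^{-(1+|\nu-1|)/2}.$$

*If $\nu\in\{1,2\}$, both quantities equal $N^{-(1+|\nu-1|)/2+o(1)}$. The estimator $\bar\mu$ on a lattice attains these rates.*

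*Proof.* See Appendix B for the lower bound, and Appendices C and D for the upper bound. ∎

The lower bound applies to every network, whatever its neighborhood, size or number of training replicates. Both losses are invariant under injective transformations of the response. The theorem therefore also holds for log-Gaussian fields and other known monotone transforms of $Y$.

The next two theorems concern the distribution of the predicted map itself. We use Hellinger distance, since the KL divergence is infinite whenever the map misses part of the range of $Y$.

**Theorem 2 (Smooth surfaces).** *Let $\nu>1$ and let $X$ be any design. Let $\hat Y$ be a trend preserving localized predictor with*

$$\sup_{s\in\mathcal R}E|\hat Y(s)-Y(s)|^4\le\varepsilon^4\le1.$$

*If $\nu<2$, suppose also that $\delta^\nu\le\varepsilon^{3/4}$. Then, for $\nu\ne2$,*

$$E\,\mathrm H^2(\mu_Y,\mu_{\hat Y})\le C\varepsilon.$$

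*For $\nu=2$ the bound is $C_\gamma\varepsilon^{1-\gamma}$ for every $\gamma>0$. The constants do not depend on the design or the predictor.*

*Proof.* See Appendix D. ∎

The kriging error on a lattice is of order $\eta^\nu\asymp N^{-\nu/2}$. Any network (2) with this accuracy is therefore rate optimal, and neighborhoods with order $N^{1/4}$ sites are allowed. Trend preservation cannot simply be dropped. Rounding a prediction to multiples of $\varepsilon$ keeps its order of accuracy but gives $\mathrm H^2=2$.

**Theorem 3 (Rough surfaces).** *Let $\nu\le1$ and $X=X_\eta$.*

*(i) Let $\hat Y(s)=\sum_{x\in\mathcal N(s,\delta)}w_x(s)Y(x)$ be trend preserving, with $\delta/\eta$ and $\sup_s\sum_x|w_x(s)|$ bounded. Then*

$$E\,\mathrm H^2(\mu_Y,\mu_{\hat Y})\le C\eta^{\min\{4\nu,\,2-\nu\}}\log^C(1/\eta).$$

*(ii) For bilinear interpolation, and for the least squares predictor $E[Y(s)\mid Y|_{\mathcal N(s,\delta)}]$ with any $\delta$,*

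$$E\,\mathrm H^2(\mu_Y,\mu_{\hat Y})\ge c\,\eta^{\min\{4\nu,\,2-\nu\}}.$$

*Proof.* See Appendix E. ∎

The last theorem covers the mixed increasing domain design of [18].

**Theorem 4 (Unbounded domain).** *Let $\nu<1$ and $X=X_\eta$. Uniformly in $\lambda\ge1$,*

$$c\,\lambda^{-2}\eta^{2-\nu}\le\inf_{\hat\mu}E\,\mathrm H^2(\mu_Y,\hat\mu)\le E\,\mathrm{KL}(\mu_Y\|\bar\mu)\le C\lambda^{-2}\eta^{2-\nu}\sqrt{\log2\lambda}.$$

*Proof.* See Appendices B and C. ∎

### 2.3 Correction of the Predicted Surface

Any map can be given the optimal distribution by keeping its ranks and replacing its values, as in the triple-goal estimates of Shen and Louis [17]. Let $U(s)$ be the area of the set of locations ranked below $s$ by $\hat Y$, with ties broken by the first coordinate. Let $\tilde Y(s)$ be the $U(s)$-quantile of $\bar\mu$.

**Corollary 2.1.** *For every predictor $\hat Y$ we have $\mu_{\tilde Y}=\bar\mu$ and*

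$$E\|\tilde Y-Y\|_{L^2}^2\le4E\|\hat Y-Y\|_{L^2}^2.$$

*On a lattice, the corrected map therefore attains the KL rate of Theorem 1 for every $\nu$.*

*Proof.* The map $U$ is uniformly distributed under area, so $(\hat Y,\tilde Y)$ is the monotone coupling of $\mu_{\hat Y}$ and $\bar\mu$. This coupling minimizes quadratic cost. The conditional law of $(\hat Y(s),Y(s))$ given the data, with $s$ uniform, is another coupling of the same measures. Hence $E\|\tilde Y-\hat Y\|^2\le E\|Y-\hat Y\|^2$, and the triangle inequality finishes the proof. ∎

## 3 Results and Discussion

### 3.1 Rates for a Bounded Spatial Domain

Table 1 lists the exponents $a$ in rates $\eta^{a+o(1)}$. It includes the four smoothness values $1/2,1,3/2,2$ simulated in [18].

**Table 1.** Exponents on the lattice $X_\eta$.

| $\nu$ | 1/4 | 1/2 | 1 | 3/2 | 2 | 3 |
|---|---|---|---|---|---|---|
| Mean squared kriging error | 1/2 | 1 | 2 | 3 | 4 | 6 |
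| Optimal KL divergence | 7/4 | 3/2 | 1 | 3/2 | 2 | 3 |
| $\mathrm H^2$ for local interpolation of degree $\lceil\nu\rceil$ | 1 | 3/2 | 1 | 3/2 | 2 | 3 |

Whittle's field, $\nu=1$, is the hardest case. The exponential covariance and the Matérn covariance with $\nu=3/2$ have the same distributional rate, although their prediction errors differ greatly.

Here is an informal explanation. Call a lattice cell flat if $Y$ varies on it by no more than the kriging error $\eta^\nu$. A flat cell puts mass $\eta^2$ on an interval of length $\eta^\nu$, whose position is uncertain by $\eta^\nu$. It contributes about $\eta^{4-\nu}$ to the divergence.

- For $\nu<1$, a fixed fraction of the $\eta^{-2}$ cells are flat, which gives $\eta^{2-\nu}$.
- For $1<\nu<2$, a flat cell must have a small gradient. The fraction falls to $\eta^{2\nu-2}$, which gives $\eta^\nu$.
- For $\nu>2$, the density jumps at each interior local extreme value. The position of the jump is uncertain by $\eta^\nu$, which again gives $\eta^\nu$.

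### 3.2 Rates for an Unbounded Spatial Domain

With $N\asymp(\lambda/\eta)^2$ sites, Theorem 4 gives the rate $N^{-1}\eta^{-\nu}$, up to a factor $\sqrt{\log2\lambda}$. This is the parametric rate multiplied by the number of levels that kriging can distinguish in a unit interval. The advantage of rough surfaces thus persists when the region grows.

## 4 Conclusion

The optimal rate for the spatial distribution improves with roughness when $\nu<1$ and with smoothness when $\nu>1$. On smooth surfaces, accurate detrended local networks attain it automatically. On surfaces with $\nu<2/5$, even an exact least squares fit misses it, and a rank correction restores it.

We have not determined the subpolynomial factors at $\nu=1,2$, or the rate on growing regions for $\nu\ge1$. For $\nu\le1$, our upper bound for uncorrected maps covers only linear predictors. The estimator $\bar\mu$ uses the covariance, whereas the predictors in Theorems 2 and 3(i) need not. Covariates, measurement error and adaptive designs are not treated.

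## Appendix A Gaussian Preliminaries

Constants $c,C$ depend only on Assumption 2.1 and on parameters that are held fixed. For a square $Q$, $aQ$ is the concentric square $a$ times as wide.

Put $\alpha=\nu+1$. The reproducing kernel Hilbert space $\mathcal H$ of $Y$ is the $L^2$ Sobolev space $W^\alpha(\mathbb R^2)$, with an equivalent norm. For linear functionals $\Lambda$ and $\Lambda_i$ of the field,

$$\operatorname{sd}\big(\Lambda Y\mid(\Lambda_iY)_i\big)=\sup\{\Lambda h:\|h\|_{\mathcal H}\le1,\ \Lambda_ih=0\text{ for all }i\}.\tag{A.1}$$

Write $|h|_{\alpha,Q}$ for the Sobolev–Slobodeckij seminorm. Rescaling a square of side $r$ to unit side multiplies it by $r^\nu$. For squares with bounded overlap, $\sum_k|h|^2_{\alpha,Q_k}\le C\|h\|^2_{\mathcal H}$. The Bramble–Hilbert lemma [9] states that, on a fixed square or disc, $h$ is within $C|h|_\alpha$ in $W^\alpha$ norm of a polynomial of degree at most $\lceil\alpha\rceil-1$.

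Facts (G1)–(G3) below use only the equivalence of norms, and not stationarity.

**(G1) Bumps.** Let $\phi\in C_c^\infty$ and $r\le1$. If the functions $h_k=r^\nu\phi((\cdot-x_k)/r)$ have disjoint supports, then

$$\Big\|\sum a_kh_k\Big\|^2_{\mathcal H}\le C_\phi\sum a_k^2.$$

Indeed, the $W^n$ norm is at most $Cr^{\alpha-n}|a|$ for each integer $n\ge0$, and one interpolates. By (A.1),

$$\operatorname{sd}(Y(s)\mid Y|_A)\ge c\min\{1,\operatorname{dist}(s,A)\}^\nu.$$

Similarly, $\nabla Y(s)$ has a uniformly bounded density when $\nu>1$.

**(G2) Interpolation.** Tensor Lagrange interpolation of degree $\lceil\nu\rceil$, on a block of $X_\eta$ whose square contains $s$, has an error at $s$ with standard deviation at most $C\eta^\nu$. This follows from (A.1), scaling and Bramble–Hilbert. In particular $\sigma(s)\le C\eta^\nu$.

**(G3) Regularity.** The space $\mathcal H$ embeds in $C^{\nu'}$ for every noninteger $\nu'\le\nu$. Together with (A.1), the bounds of Dudley and Fernique [6] give the following.

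- For $\beta<\nu$, the $C^\beta$ norm of $Y$ on a unit square has all moments.
- We have $E\sup_{\mathcal R}|Y|\le C\sqrt{\log2\lambda}$.
- Let $\nu'<2$, let $Q$ have side $r\le1$, and let $T_Q$ be the Taylor polynomial of $Y$ of degree $\lfloor\nu'\rfloor$ at the center of $Q$. Then $E\sup_Q|Y-T_Q|\le Cr^{\nu'}$.

For the last statement, note that the increment of $Y-T_Q$ between $s,s'\in Q$ has standard deviation at most $Cr^{\nu'}(|s-s'|/r)^{\min\{\nu',1\}}$.

**(G4) Classical inequalities** [6]. Let $Z$ be centered Gaussian and let $h$ belong to its reproducing kernel space. The Cameron–Martin formula is

$$EF(Z+h)=E\big[F(Z)e^{G_h-\|h\|^2/2}\big],$$

where $G_h\sim N(0,\|h\|^2)$ is linear in $h$. For a closed symmetric convex set $B$:

- $P(Z-h\in B)\ge e^{-\|h\|^2/2}P(Z\in B)$;
- $P(Z+g\in B)\le P(Z\in B)$ for every $g$ (Anderson);
- $P(Z\in B,\ |\Lambda Z|\le t)\ge P(Z\in B)P(|\Lambda Z|\le t)$ (Khatri–Šidák).

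**Lemma A.1.** *Let $Z$ be a centered Gaussian field with reproducing kernel space $\mathcal K$, and let $U_k$ be finitely many sets. Suppose each $h\in\mathcal K$ admits $h_k\in\mathcal K$ with $h_k=h$ on $U_k$ and $\sum\|h_k\|^2\le K\|h\|^2$. If $F_k$ is a square integrable function of $Z|_{U_k}$, then*

$$\operatorname{Var}\sum F_k\le K\sum\operatorname{Var}F_k.$$

*Proof.* Let $\Pi_k$ project $\mathcal K$ onto the orthogonal complement of the functions vanishing on $U_k$. Then $\|\Pi_kh\|\le\|h_k\|$, so $\sum\Pi_k\le K$.

On the $n$th Wiener chaos, the conditional expectation $E_k$ given $Z|_{U_k}$ acts as $\Pi_k^{\otimes n}$ [12, Chapter 4]. This operator is at most $\Pi_k\otimes I^{\otimes(n-1)}$. Hence $\sum E_k\le K$ on centered variables. For centered $F_k$ with sum $F$,

$$\|F\|^2=\sum\langle F_k,E_kF\rangle\le\Big(\sum\|F_k\|^2\Big)^{1/2}K^{1/2}\|F\|.\qquad∎$$

## Appendix B Proof of the Lower Bounds in Theorems 1 and 4

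The argument is a form of Assouad's method, with the hypercube placed inside the Gaussian field.

**Step 1: Unobserved signs.** Fix $\gamma\in(0,1/8)$, to be chosen in Step 4, and tile $\mathcal R$ by cells of side $\eta$. For Theorem 4 these are the lattice cells. For Theorem 1 take $1/\eta=\lceil(N/\gamma)^{1/2}\rceil$. In both cases at most a fraction $\gamma$ of the cells have a design point in their interior. Denote the other cells by $Q_k$ and their centers by $x_k$.

Let $0\le\phi\le1$ be smooth, supported in $(-\frac12,\frac12)^2$, and equal to one on $[-\frac12+\gamma,\frac12-\gamma]^2$. Put $h_k=c_0\eta^\nu\phi((\cdot-x_k)/\eta)$. By (G1) and duality, we can fix $c_0>0$ so that

$$\sum_k(\Lambda h_k)^2\le\tfrac12\operatorname{Var}\Lambda Y\quad\text{for every }\Lambda.$$

We may therefore construct $Y$ as

$$Y=Y^\circ+\sum_k\xi_kh_k,$$

where the $\xi_k$ are independent standard normals and $Y^\circ$ is an independent Gaussian field. The covariance of $Y^\circ$ lies between one half of that of $Y$ and that of $Y$. So (G1) and (G3) hold for $Y^\circ$, with constants independent of $\gamma$ and $\eta$.

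Let $\mathcal G=\sigma(Y^\circ,(|\xi_k|)_k)$. The data are $\mathcal G$-measurable. Given $\mathcal G$, the signs of the $\xi_k$ are independent and uniform.

**Step 2: A Hellinger inequality.** We have $\mu_Y=A+\sum_k\operatorname{sgn}(\xi_k)D_k$, where

$$A=E[\mu_Y\mid\mathcal G],\qquad D_k=\tfrac12\big(\mu_{Y^\circ+|\xi_k|h_k,\,Q_k}-\mu_{Y^\circ-|\xi_k|h_k,\,Q_k}\big).$$

Reversing all the signs shows that $\mu_Y\le2A$. Thus $F=d\mu_Y/dA$ lies in $[0,2]$, and $\operatorname{Var}(\sqrt F\mid\mathcal G)\ge\operatorname{Var}(F\mid\mathcal G)/8$. For any estimator and any $\mathcal G$-measurable intervals $I_k$, it follows that

$$E[\mathrm H^2(\mu_Y,\hat\mu)\mid\mathcal G]\ge\frac18\sum_k\int\Big(\frac{dD_k}{dA}\Big)^2dA\ge\frac18\sum_k\frac{D_k(I_k)^2}{A(I_k)}.\tag{B.1}$$

**Step 3: The case $\nu\le2$.** Put $\nu'=\nu$ if $\nu$ is not an integer. Otherwise take any $\nu'\in(\nu-1,\nu)$. Let $Q_k'$ be the square with center $x_k$ and side $r=c_1\eta^{\nu/\nu'}$. Let $\Omega_k$ be the event that $1\le|\xi_k|\le2$ and

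$$\sup_{Q_k}|Y^\circ-Y^\circ(x_k)|\le C_1\eta^{\nu'},\qquad\sup_{Q_k'}|Y^\circ-Y^\circ(x_k)|<c_0\eta^\nu.$$

Take $C_1$ large and $c_1$ small. By (G3) and Markov's inequality, with probability at least $1/2$ the two Taylor remainders are at most one third of these bounds. If $\nu'>1$, require in addition that both partial derivatives of $Y^\circ$ at $x_k$ be at most $\eta^{\nu-1}$ in absolute value. Two applications of the Khatri–Šidák inequality handle this requirement. In either case,

$$P(\Omega_k)\ge c\,\eta^{2(\nu-1)_+}.$$

Take $I_k=\big(Y^\circ(x_k),\,Y^\circ(x_k)+(C_1+2c_0)\eta^{\nu'}\big]$. On $\Omega_k$, neither surface $Y^\circ\pm|\xi_k|h_k$ exceeds the upper endpoint on $Q_k$. The plus surface dominates the minus surface. On $Q_k'$, only the plus surface has values in $I_k$. Hence $D_k(I_k)\ge r^2/(2\lambda^2)$.

The event $\Omega_k$ and the interval $I_k$ are determined by $Y^\circ|_{Q_k}$ and $\xi$. Conditioning on these and using (G1), we obtain

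$$
\begin{aligned}
E[1_{\Omega_k}A(I_k)]&=\lambda^{-2}\int_{\mathcal R}P(\Omega_k,\,Y(s)\in I_k)\,ds\\
&\le\frac{P(\Omega_k)}{\lambda^2}\Big(9\eta^2+C\eta^{\nu'}\int_{\mathcal R\setminus3Q_k}\frac{ds}{\min\{1,\operatorname{dist}(s,Q_k)\}^{\nu}}\Big)\le CP(\Omega_k)\,\eta^{\nu'}L.
\end{aligned}
$$

Here $L=1$ if $\nu<2$, and $L=\log(1/\eta)$ if $\nu=2$.

By Cauchy–Schwarz, $E[1_{\Omega_k}/A(I_k)]\ge P(\Omega_k)^2/E[1_{\Omega_k}A(I_k)]$. There are at least $\lambda^2\eta^{-2}/2$ terms in (B.1), so

$$E\,\mathrm H^2(\mu_Y,\hat\mu)\ge c\,\lambda^{-2}L^{-1}\eta^{-2+4\nu/\nu'-\nu'+2(\nu-1)_+}.$$

The exponent equals $1+|\nu-1|$ when $\nu'=\nu$, and it tends to this value as $\nu'\uparrow\nu$.

**Step 4: The case $\nu>2$.** Here $\lambda=1$. Let $q(s)=-|s-(\frac12,\frac12)|^2$, and let $\Omega$ be the event that $Y^\circ$ lies in a small fixed $C^2(\mathcal R)$ ball around $q$. The field $Y$ gives positive probability to every $C^2(\mathcal R)$ ball around zero. By (G4), $P(\Omega)\ge p_0>0$, independently of $\gamma$ and $\eta$.

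On $\Omega$, the Hessian of $Y^\circ$ lies between $-3I$ and $-I$, and its maximizer $s^*$ is interior. For $x\in\mathcal R$,

$$P(\Omega,\ |s^*-x|\le t)\le P(|\nabla Y^\circ(x)|\le3t)\le Ct^2.$$

So the law of $s^*$ on $\Omega$ has a bounded density. The points that lie in no $Q_k$, or within $2\gamma\eta$ of a cell boundary, have area at most $9\gamma$. Choose $\gamma$ so that, with probability at least $p_0/2$, $\Omega$ holds and $s^*$ avoids these points.

Let $Q_k$ be the cell containing $s^*$. With probability bounded below, we also have $|\xi_k|\ge1$ and $\max_j|\xi_j|\le\log(1/\eta)$. Outside the disc $B(s^*,\gamma\eta)$ we then have, for every choice of signs and all small $\eta$,

$$Y\le Y^\circ(s^*)-\gamma^2\eta^2/2+c_0\eta^\nu\log(1/\eta)<Y^\circ(s^*).$$

Inside the disc, $Y=Y^\circ+c_0\xi_k\eta^\nu$.

Take $I_k=(Y^\circ(s^*),\infty)$. Then $\mu_Y(I_k)$ is zero if $\xi_k<0$, and at least $c\eta^\nu$ if $\xi_k>0$. Thus $D_k(I_k)=A(I_k)\ge c\eta^\nu$. Inequality (B.1) gives $E\,\mathrm H^2(\mu_Y,\hat\mu)\ge c\eta^\nu$. ∎

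## Appendix C Proof of the Upper Bounds in Theorems 1 and 4 for $\nu\le1$

Let $X=X_\eta$ and let $Q_k$ be the lattice cells. Write $E_X$ and $\operatorname{Var}_X$ for moments conditional on $Y|_X$.

**Step 1: Decoupling the cells.** The residual $Y-m$ has reproducing kernel space $\mathcal H_X=\{h\in\mathcal H:h|_X=0\}$. Let $\chi_k$ be translates of a rescaled smooth cutoff, equal to one on $Q_k$ and supported in $2Q_k$.

A function $h\in\mathcal H_X$ vanishes at the corners of $Q_k$, and these points determine an affine function. After rescaling $Q_k$ to unit side, Bramble–Hilbert therefore bounds the full $W^\alpha$ norm of $h$ on $3Q_k$ by its seminorm. Scaling back gives

$$\|\chi_kh\|_{\mathcal H}\le C|h|_{\alpha,3Q_k}.$$

Since $\chi_kh\in\mathcal H_X$, Lemma A.1 applies with $U_k=Q_k$.

**Step 2: Variance.** Let $J$ be an interval. By (G1),

$$P\big(Y(s')\in J\mid Y(s),Y|_X\big)\le C|J|\operatorname{dist}(s',X\cup\{s\})^{-\nu}.$$

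The right side has integral at most $C|J|\eta^{2-\nu}$ over $s'\in Q_k$. With $\rho=C\lambda^{-2}\eta^{2-\nu}$, Step 1 gives

$$\operatorname{Var}_X\mu_Y(J)\le C\sum_kE_X\,\mu_{Y,Q_k}(J)^2\le\rho\,|J|\,\bar\mu(J).\tag{C.1}$$

**Step 3: Entropy.** For $Z\ge0$ with mean $z$, Jensen's inequality gives $E[Z\log(Z/z)]\le z\log(EZ^2/z^2)$. Hence

$$E_X\Big[\mu_Y(J)\log\frac{\mu_Y(J)}{\bar\mu(J)}\Big]\le\bar\mu(J)\log\Big(1+\frac{\rho|J|}{\bar\mu(J)}\Big)\le\min\Big\{\rho|J|,\sqrt{\rho|J|\bar\mu(J)}\Big\}.$$

Sum over the dyadic intervals of length $2^{-n}$. Put $T=\lceil\sup_{\mathcal R}|m|\rceil$ and $T_0=\lceil C_2\sqrt{\log2\lambda}\rceil$. The intervals inside $[-T-T_0,T+T_0]$ contribute at most $2(T+T_0)\rho$.

By (G2), the density of $\bar\mu$ at $|y|=T+t$, $t\ge1$, is at most $C\exp(-ct^2\eta^{-2\nu})$. For $C_2$ large, the remaining intervals therefore contribute at most

$$C\sqrt\rho\,\exp(-cT_0^2\eta^{-2\nu})\le C\rho.$$

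The divergences on these partitions increase to $\mathrm{KL}(\mu_Y\|\bar\mu)$ as $n\to\infty$. Finally, $ET\le1+E\sup_{\mathcal R}|Y|$. By (G3),

$$E\,\mathrm{KL}(\mu_Y\|\bar\mu)\le C\rho\sqrt{\log2\lambda}.\qquad∎$$

## Appendix D Proof of Theorem 2 and of the Upper Bound in Theorem 1 for $\nu>1$

Fix $\beta\in(1,2]$ with $\beta<\nu$, taking $\beta=2$ if $\nu>2$. Put $\kappa=(2-\beta)/\beta$. Let $M(g)$ be the sum of $1$, $\sup_{\mathcal R}|\nabla g|$, and the $(\beta-1)$-Hölder constant of $\nabla g$ on $\mathcal R$.

For a finite signed measure $\Delta$ on $\mathbb R$, let $\|\Delta\|$ be the $L^2$ norm of its density. The norm is infinite if there is no square integrable density.

### D.1 Three lemmas

The first lemma is a version of the Plancherel formula for the Radon transform in three dimensions. Kaufman [14] uses the same kind of averaging for projections of measures.

**Lemma D.1.** *Write $p_\zeta(s)=\zeta\cdot s$. For measurable $g,g'$ and $S\subset\mathcal R$,*

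$$\int_{\mathbb R^2}\|\mu_{g+p_\zeta,S}-\mu_{g'+p_\zeta,S}\|^2\,d\zeta=4\pi^2\int_S|g-g'|.$$

*Proof.* The Fourier transform of the difference of the two measures, at $t$, is

$$\int_S(e^{itg}-e^{itg'})e^{it\zeta\cdot s}\,ds.$$

Apply Plancherel's theorem on the line, interchange the integrals, and apply it again in $\zeta$. The left side of the identity becomes

$$2\pi\int_{\mathbb R}t^{-2}\int_S|e^{itg}-e^{itg'}|^2\,ds\,dt.$$

Now use $\int t^{-2}(2-2\cos ta)\,dt=2\pi|a|$. ∎

To pass from $L^2$ distance to divergence, we need a lower bound on the density. Define

$$K_\tau=\{x\in\mathcal R:x_1(1-x_1)x_2(1-x_2)\ge\tau\},\qquad0<\tau\le\tfrac1{32}.$$

This set is convex, and $|\mathcal R\setminus K_\tau|\le C\tau\log(1/\tau)$. Each of its points is at distance at least $\tau$ from the nearest side of $\mathcal R$, and at least $\sqrt\tau$ from the other three sides.

**Lemma D.2.** *Suppose $M=M(g)<\infty$ and $\nabla g\ne0$ almost everywhere. Then $\ell_g$ exists. For almost every $y$ such that $u=\min\{\max_{K_\tau}g-y,\ y-\min_{K_\tau}g\}$ is positive,*

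$$\ell_g(y)\ge cM^{-2}\min\{u^\kappa,\tau^{1/\beta}\}.$$

*Proof.* By the coarea formula, $\ell_g(y)$ is the integral of $|\nabla g|^{-1}$ over $\{g=y\}$ with respect to length.

Put $r=c\min\{(u/M)^{1/\beta},\tau\}$, and let $x^+$ maximize $g$ on $K_\tau$. The disc $B(x^+,4r)$ contains a disc of radius $r$ on which $\nabla g(x^+)\cdot(x-x^+)\ge0$. On that disc,

$$g\ge g(x^+)-M(4r)^\beta>y.$$

Near a minimizer there is likewise a disc of radius $r$ on which $g<y$. Both discs lie in the convex set $K_{\tau/16}$. Each of the parallel segments joining corresponding points of the two discs meets $\Gamma=\{g=y\}\cap K_{\tau/16}$. Hence $\Gamma$ has length at least $2r$.

Let $x$ maximize $|\nabla g|$ on $\Gamma$, and write $|\nabla g(x)|=M\rho^{\beta-1}$ with $\rho\le1$. If $\rho\le r$, then $\ell_g(y)\ge2r^{2-\beta}/M$.

Suppose $\rho>r$. Let $n=\nabla g(x)/|\nabla g(x)|$. Let $v\perp n$ be a unit vector that does not point toward the side of $\mathcal R$ nearest to $x$. Consider the rectangle $\{x+tv+wn:0\le t\le t_0,\ |w|\le w_0\}$, where

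$$w_0=c\min\{\rho,\tau\},\qquad t_0=c'\min\{\rho,\sqrt\tau,(\rho^{\beta-1}\tau)^{1/\beta}\}.$$

Choose $c$, and then $c'$, small. The rectangle then lies in $\mathcal R$, and on it

$$\partial_ng\ge\tfrac12M\rho^{\beta-1},\qquad|\nabla g|\le2M\rho^{\beta-1}.$$

Moreover, $|g(x+tv)-y|\le Mt_0^\beta\le\frac12M\rho^{\beta-1}w_0$. So every cross section of the rectangle in direction $n$ meets $\{g=y\}$. This gives

$$\ell_g(y)\ge\frac{t_0}{2M\rho^{\beta-1}}\ge cM^{-1}\min\{r^{2-\beta},\tau^{1/\beta}\}.$$

In both cases the claim follows from $\kappa\le1$ and $2-\beta\le1/\beta$. ∎

For $\nu<2$ this bound degenerates near the extreme values. The last lemma shows that few parts of the region take such values. Comparing near maxima with the location of the maximum is an idea of Molchan [16].

Let $K\subset\mathcal R$ be compact and nonempty. Tile $\mathcal R$ by closed squares $Q$ of dyadic side $r\le1$. Call $Q$ *$a$-active* for $g$ if, somewhere on $Q\cap K$, $g$ is within $ar^\nu$ of $\max_Kg$ or of $\min_Kg$. Let $n_a(g)$ be the number of such squares.

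**Lemma D.3.** *For all $a,\gamma>0$ we have $E\,n_a(Y)^2\le C_{a,\gamma}r^{-\gamma}$, uniformly in $K$.*

*Proof.* By symmetry it suffices to count the squares that are active for the maximum. In this proof $3Q$ is open. For squares $Q,Q'$ meeting $K$, let $B_{Q,Q'}$ be the set of continuous $g$ with

$$\min\Big\{\max_{Q\cap K}g,\ \max_{Q'\cap K}g\Big\}>\sup_{K\setminus(3Q\cup3Q')}g.$$

Each $g$ belongs to a bounded number of these sets. To see this, fix a maximizer of $g$ on $K$. It lies in $3Q\cup3Q'$, say in $3Q$, which leaves at most nine choices of $Q$. Given $Q$, either $Q'$ meets $3Q$, or a fixed maximizer on $K\setminus3Q$ lies in $3Q'$. This leaves at most eighteen choices of $Q'$.

Let $h$ be the sum of two nonnegative bumps, equal to $(a+1)r^\nu$ on $Q$ and on $Q'$ respectively, and supported in $3Q$ and $3Q'$. By (G1), $\|h\|_{\mathcal H}\le C_a$. If both squares are active for $Y$, then $Y+h\in B_{Q,Q'}$. By the Cameron–Martin formula and Hölder's inequality, this has probability at most $CP(Y\in B_{Q,Q'})^{1-\gamma/4}$ for $\gamma<1$. Sum over the at most $r^{-4}$ pairs and apply Hölder's inequality again. ∎

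### D.2 A weighted estimate

By (G1), (G3) and Lemma D.2, $\ell_Y$ exists almost surely.

**Proposition D.4.** *Assume the hypotheses of Theorem 2. Let $Y'$ be either $Y$ itself or a conditionally independent copy of $Y$ given $Y|_X$. Then $\ell_{\hat Y}$ exists almost surely. There is a positive function $p$, determined by $Y'$ and with nonrandom integral at most $C\varepsilon$, such that*

$$E\int\frac{(\ell_{\hat Y}-\ell_Y)^2}{\ell_{Y'}+p}\le\begin{cases}C\varepsilon,&\nu\ne2,\\C\varepsilon^{1-\kappa},&\nu=2.\end{cases}$$

*Proof.*

**Step 1: Stratification.** Put $M=M(Y')$, $Z=|\hat Y-Y|+|\hat Y-Y'|$ and $\varepsilon_j=2^j\varepsilon$. Let $K^i=K_{2^{-i}}$ for $i\ge5$, and let $K^4=\emptyset$. For $i\ge5$ and $j\ge0$ define

$$S_{ij}=\{s\in K^i\setminus K^{i-1}:\varepsilon_{j-1}<Z(s)\le\varepsilon_j\},$$

omitting the lower restriction when $j=0$. These sets partition the interior of $\mathcal R$. Since $\hat Y-Y'$ has the same law as $\hat Y-Y$,

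$$m_{ij}:=E|S_{ij}|\le Ci\,2^{-i}2^{-4j}.$$

Put $\Delta_{ij}=\mu_{\hat Y,S_{ij}}-\mu_{Y,S_{ij}}$. Define $\Delta_{ijQ}$ in the same way from $S_{ij}\cap Q$.

**Step 2: Tilting.** Let $Q$ be a dyadic square of side $r$ and center $x_Q$, with either $r\ge\delta$ or $Q=\mathcal R$. Let $\chi\in C_c^\infty$ equal one on $[-\frac32,\frac32]^2$, and put

$$h_\zeta(s)=r^{\nu-1}\,\zeta\cdot(s-x_Q)\,\chi\big((s-x_Q)/r\big),\qquad|\zeta|\le1.$$

Then $\|h_\zeta\|_{\mathcal H}\le C$, $|h_\zeta|\le Cr^\nu$ and $M(Y'+h_\zeta)\le CM$.

The pair $(h_\zeta,h_\zeta)$ has bounded norm in the reproducing kernel space of $(Y,Y')$. This is clear if $Y'=Y$. Otherwise, let $\mathcal H_X=\{h\in\mathcal H:h|_X=0\}$. The fields $m$, $Y-m$ and $Y'-m$ are independent, with spaces $\mathcal H_X^\perp$, $\mathcal H_X$ and $\mathcal H_X$. The squared norm of the pair is therefore at most $2\|h_\zeta\|_{\mathcal H}^2$.

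Averaging the Cameron–Martin formula over $\zeta$ gives, for every $F\ge0$,

$$EF(Y,Y')\le\frac1\pi E\Big[e^{|G_Q|}\int_{|\zeta|\le1}F(Y+h_\zeta,Y'+h_\zeta)\,d\zeta\Big].$$

Here $G_Q$ is a centered Gaussian vector in $\mathbb R^2$ with bounded covariance.

By locality and trend preservation, the shift adds the same affine function to $Y$, $Y'$ and $\hat Y$ on $Q$. It leaves $S_{ij}\cap Q$ unchanged, so Lemma D.1 applies. Thus, if $V\ge0$ and $V(Y'+h_\zeta)\le V^*$ for all $|\zeta|\le1$, then

$$E\big[V(Y')\|\Delta_{ijQ}\|^2\big]\le Cr^{2-2\nu}\varepsilon_j\,E\big[V^*e^{|G_Q|}\,|S_{ij}\cap Q|\big].\tag{D.1}$$

Take $Q=\mathcal R$ and $V=M^2$, and use Hölder's inequality. For every small $\gamma>0$,

$$E\big[M^2\|\Delta_{ij}\|^2\big]\le C\varepsilon_jm_{ij}^{1-\gamma}.\tag{D.2}$$

In particular all these measures have densities almost surely, which we denote by the same symbols. So does $\mu_{\hat Y}=\mu_Y+\sum\Delta_{ij}$.

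**Step 3: The weight.** Let $t_i^+$ and $t_i^-$ be the maximum and minimum of $Y'$ on $K^i$. Define

$$p(y)=\sum_{i\ge5}\sum_\pm\frac{i^{-2}}{1+(y-t_i^\pm)^2/\varepsilon^2},\qquad u_i(y)=\min_\pm|y-t_i^\pm|.$$

The integral of $p$ is a fixed multiple of $\varepsilon$.

The measure $\Delta_{ij}$ is supported in $[t_i^--\varepsilon_j,\,t_i^++\varepsilon_j]$. Where $u_i(y)\le\varepsilon_j$, we have $1/p(y)\le2i^24^j$. Elsewhere in this interval Lemma D.2 applies. Hence, almost everywhere on the interval,

$$\frac1{\ell_{Y'}+p}\le CM^2\Big(4^j2^{i/\beta}+u_i^{-\kappa}\,1\{\varepsilon_j<u_i\le1\}\Big).\tag{D.3}$$

Put $T_{ij}=E\int\Delta_{ij}^2/(\ell_{Y'}+p)$. By Minkowski's inequality, the expectation in the proposition is at most $(\sum T_{ij}^{1/2})^2$.

By (D.2), the first term of (D.3) contributes to $T_{ij}$ at most

$$C\varepsilon\,8^j2^{i/\beta}m_{ij}^{1-\gamma}\le C\varepsilon\,2^{-c(i+j)},$$

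provided $\gamma$ is small. The second term in the parentheses is at most $\varepsilon^{-\kappa}$. This proves the proposition for $\nu\ge2$, since $\kappa=0$ when $\nu>2$.

**Step 4: Levels near the extremes when $1<\nu<2$.** The second term of (D.3) contributes at most $C\sum_uu^{-\kappa}J_{ij}(u)$. The sum is over dyadic $u\in[\varepsilon_j,1]$, and

$$J_{ij}(u)=E\Big[M^2\int_{\{u_i\le u\}}\Delta_{ij}^2\Big].$$

Let $r$ be the smallest dyadic number with $r^\nu\ge u^{3/4}$. Then $\delta\le r\le1$ and $u\le r^\nu$. Tile $\mathcal R$ by squares of side $r$, and take $K=K^i$ in the definition of an active square.

Suppose $s\in S_{ij}$ and either $Y(s)$ or $\hat Y(s)$ belongs to $\{u_i\le u\}$. Then $Y'(s)$ is within $2u$ of $t_i^+$ or $t_i^-$. Only squares that are 2-active for $Y'$ therefore contribute, and

$$\int_{\{u_i\le u\}}\Delta_{ij}^2\le n_2(Y')\sum_Q1\{Q\text{ is 2-active}\}\,\|\Delta_{ijQ}\|^2.$$

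A square that is 2-active for $Y'+h_\zeta$ is $a$-active for $Y'$, with a fixed constant $a$. Apply (D.1) to each term, using $|S_{ij}\cap Q|\le r^2$. This gives

$$J_{ij}(u)\le C\varepsilon_jr^{4-2\nu}\,E\Big[M^2\max_Qe^{|G_Q|}\,n_a(Y')^2\Big]\le C\varepsilon_jr^{4-2\nu-\gamma}.\tag{D.4}$$

The last step uses Hölder's inequality with an exponent close to one on $n_a^2$, together with Lemma D.3 and $n_a\le r^{-2}$. It also uses that every fixed moment of $\max_Qe^{|G_Q|}$ is $r^{-o(1)}$.

The bound (D.2) holds for $J_{ij}(u)$ as well. Take the geometric mean of (D.4) and (D.2), with weights $0.7$ and $0.3$. Since $r^\nu\asymp u^{3/4}$,

$$u^{-\kappa}J_{ij}(u)\le C\varepsilon_j\,m_{ij}^{0.3(1-\gamma)}\,u^{b},\qquad b=1.05\,\frac{2-\nu-\gamma/2}{\nu}-\frac{2-\beta}\beta.$$

Choose $\beta$ close to $\nu$ and then $\gamma$ small. Then $b>0$, and $\varepsilon_jm_{ij}^{0.3(1-\gamma)}\le C\varepsilon2^{-c(i+j)}$. Summing over $u$ gives $T_{ij}\le C\varepsilon2^{-c(i+j)}$, as required. ∎

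### D.3 Completion of the proofs

**Theorem 2.** Take $Y'=Y$. For $a,b\ge0$ and $p>0$, we have $|\sqrt a-\sqrt b|\le|\sqrt{a+p}-\sqrt{b+p}|+\sqrt p$. Hence

$$(\sqrt a-\sqrt b)^2\le\frac{2(a-b)^2}{a+p}+2p.\tag{D.5}$$

Integrate this with $a=\ell_Y$ and $b=\ell_{\hat Y}$, and apply Proposition D.4. If $\nu=2$, then $\kappa$ can be taken arbitrarily small. ∎

**Theorem 1 for $\nu>1$.** Let $\hat Y$ be the lattice interpolant of (G2). For small $\eta$ it satisfies the hypotheses of Theorem 2 with $\varepsilon=C\eta^\nu$ and $\delta=C\eta$. Let $Y'$ be the conditionally independent copy, and put

$$\bar p=E_Xp,\qquad q=E_X\ell_Y+\bar p,\qquad z=\int p.$$

Then $q/(1+z)$ is a probability density determined by the data. From $\log x\le x-1$,

$$\mathrm{KL}\Big(\ell_Y\,\Big\|\,\frac q{1+z}\Big)\le\int\frac{\ell_Y(\ell_Y-q)}q+z=\int\frac{(\ell_Y-q)^2}q.$$

Since $\ell_{\hat Y}$ is determined by the data,

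$$E_X(\ell_Y-q)^2=\operatorname{Var}_X\ell_Y+\bar p^2\le E_X(\ell_Y-\ell_{\hat Y})^2+\bar p^2.$$

Jensen's inequality gives $1/q\le E_X[1/(\ell_{Y'}+p)]$, and we have $\bar p^2/q\le\bar p$. Conditional independence and (1) now yield

$$E\,\mathrm{KL}(\mu_Y\|\bar\mu)\le E\int\frac{(\ell_Y-\ell_{\hat Y})^2}{\ell_{Y'}+p}+z.$$

By Proposition D.4, the right side is at most $C\eta^\nu$ for $\nu\ne2$, and at most $\eta^{2-o(1)}$ for $\nu=2$. ∎

## Appendix E Proof of Theorem 3

Put $L=\log(1/\eta)$, and write $\lessapprox$ for an inequality up to a factor $CL^C$. We reveal the field one scale at a time, using the covariance decomposition familiar from the Polchinski flow [3].

**Step 1: Scales.** Normalize $f$ to be the Fourier multiplier of the covariance operator. For $t\ge0$, let $C_t$ be the operator with multiplier $f_t=f/(1+tf)$. Let $\mathbb B$ be a cylindrical Wiener process on $L^2(\mathbb R^2)$ with filtration $\mathcal F_t$, and put $Y_t=\int_0^tC_u\,d\mathbb B_u$.

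Since $\partial_tf_t=-f_t^2$, we may take $Y=Y_\infty$. The residual $Y-Y_t$ is independent of $\mathcal F_t$ and has spectral density

$$f_t\asymp(R^{-2}+|\omega|^2)^{-\alpha},\qquad R=(1+t)^{-1/(2\alpha)}.$$

We stop at the time $t_*$ at which $R=R_*:=\eta L^{3/\nu}$. Up to that time, $\theta:=L(\eta/R)^{2\nu}\le L^{-5}$.

Let $v\asymp R^{2\nu}$ be the variance of the residual, and let $\hat v(s)$ be the variance of $\mathcal T(Y-Y_t)(s)$. Trend preservation implies

$$\Big|\sum_xw_x(s)e^{i\omega\cdot(x-s)}-1\Big|\le C\min\{1,\eta^2|\omega|^2\}\le C(\eta|\omega|)^{2\nu}.$$

Integrate the first bound against $f$, and the square of the second against $f-f_t\le\min\{f,tf^2\}$. This gives

$$|\hat v(s)-v|\le C\theta v,\qquad\operatorname{Var}\big(\mathcal TY_t(s)-Y_t(s)\big)\le C\theta^2v.\tag{E.1}$$

Bramble–Hilbert on discs of radius $C\eta$ gives $\|(\mathcal T-I)g\|_{L^2(\mathcal R)}\le C\eta^2\|\nabla^2g\|_{L^2(\mathbb R^2)}$. As operators from $L^2(\mathbb R^2)$ to $L^2(\mathcal R)$, therefore,

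$$\|C_t\|\le CR^{2\alpha},\qquad\|(\mathcal T-I)C_t\|\le C\theta R^{2\alpha}.\tag{E.2}$$

**Step 2: Conditional densities.** Fix $y$. Let $a_t(s)$ and $b_t(s)$ be the conditional densities of $Y(s)$ and $\hat Y(s)$ at $y$, given $\mathcal F_t$. Let $a_t'$ and $b_t'$ be their derivatives in $y$. Define the bounded martingales

$$A_t=\eta^{10}+\int_{\mathcal R}a_t,\qquad\Delta_t=\int_{\mathcal R}(b_t-a_t),\qquad t\le t_*.$$

Call $s$ good if $|\mathcal TY_t(s)-Y_t(s)|\le L\theta\sqrt v$. At a good point with $|y-Y_t(s)|\le L\sqrt v$, the formula for the normal density and (E.1) give

$$|b_t-a_t|\lessapprox\theta a_t,\qquad|a_t'|+|b_t'|\lessapprox R^{-\nu}a_t,\qquad|b_t'-a_t'|\lessapprox\theta R^{-\nu}a_t.$$

At the other good points, both densities and their derivatives are smaller than every power of $\eta$. At all points they are at most $C\eta^{-2}$.

For each $t$, (E.1) and Markov's inequality show that the points that are not good have area at most $\eta^{100}$, except on an event of probability at most $e^{-cL^2}$. Outside this event, using $a_t\le CR^{-\nu}$, we have

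$$|\Delta_t|\lessapprox\theta A_t,\qquad\int(a_t'^2+b_t'^2)\lessapprox R^{-3\nu}A_t,\qquad\int(b_t'-a_t')^2\lessapprox\theta^2R^{-3\nu}A_t.\tag{E.3}$$

**Step 3: Coarse scales.** With inner products in $L^2(\mathcal R)$,

$$dA_t=-\langle a_t',C_t\,d\mathbb B_t\rangle,\qquad d\Delta_t=-\langle b_t'-a_t',C_t\,d\mathbb B_t\rangle-\langle b_t',(\mathcal T-I)C_t\,d\mathbb B_t\rangle.$$

By Itô's formula, the drift of $\Delta_t^2/A_t$ is at most

$$2A_t^{-1}d\langle\Delta\rangle_t+2\Delta_t^2A_t^{-3}d\langle A\rangle_t.$$

By (E.2) and (E.3), this is $\lessapprox\theta^2R^{4\alpha-3\nu}dt$ outside the exceptional event. The drift coefficient and $t_*$ are always bounded by fixed powers of $1/\eta$, so that event contributes a negligible expectation.

Initially $\Delta_0^2/A_0\lessapprox\eta^{4\nu}$. Changing variables from $t$ to $R$, we obtain, uniformly in $y$,

$$E\frac{\Delta_{t_*}^2}{A_{t_*}}\lessapprox\eta^{4\nu}+\eta^{4\nu}\int_{R_*}^1R^{2-5\nu}\frac{dR}R\lessapprox\eta^{\min\{4\nu,\,2-\nu\}}.$$

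Apply (D.5) and integrate over $|y|\le L$. The expected mass outside this interval is negligible. Writing $E_*$ for expectation given $\mathcal F_{t_*}$, we conclude that

$$E\,\mathrm H^2(E_*\mu_Y,E_*\mu_{\hat Y})\lessapprox\eta^{\min\{4\nu,\,2-\nu\}}.\tag{E.4}$$

**Step 4: Fine scales.** The reproducing kernel norm of $Y-Y_{t_*}$ is equivalent to $R_*^{-\nu}\|h(R_*\,\cdot)\|_{W^\alpha}$. Cover $\mathcal R$ by a grid of squares $Q_k$ of side $R_*\ge\delta$. Multiplication by smooth cutoffs $\chi_k$, equal to one on $3Q_k$ and supported in $4Q_k$, verifies the hypothesis of Lemma A.1 with $U_k=3Q_k$.

For distinct $s,s'\in Q_k\cap\mathcal R$, put

$$h(x)=R_*^{\nu-1}\chi_k(x)\,\frac{(x-s)\cdot(s'-s)}{|s'-s|}.$$

This function has bounded norm. It satisfies $\mathcal Th(s)=0$ and $\mathcal Th(s')=R_*^{\nu-1}|s'-s|$. By (A.1),

$$\operatorname{sd}\big(\hat Y(s')\mid\hat Y(s),\mathcal F_{t_*}\big)\ge cR_*^{\nu-1}|s'-s|.$$

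As in (C.1), the conditional variance of $\mu_{\hat Y}(J)$ is therefore at most $CR_*^{2-\nu}|J|\,E_*\mu_{\hat Y}(J)$.

On a dyadic partition, each interval $J$ thus contributes at most $\min\{CR_*^{2-\nu}|J|,\,2E\mu_{\hat Y}(J)\}$ to the expected squared Hellinger distance between $\mu_{\hat Y}$ and $E_*\mu_{\hat Y}$. Use the first bound for intervals meeting $[-L,L]$ and the second for the rest. Refining the partition gives

$$E\,\mathrm H^2(\mu_{\hat Y},E_*\mu_{\hat Y})\lessapprox\eta^{2-\nu}.$$

The same argument applies to $Y$. Together with (E.4) and the triangle inequality, this proves (i).

**Step 5: Proof of (ii).** Put $V=\int_{\mathcal R}(EY^2-E\hat Y^2)$. By Cauchy–Schwarz,

$$V^2=\Big(E\int y^2\,d(\mu_Y-\mu_{\hat Y})\Big)^2\le2\,E\,\mathrm H^2(\mu_Y,\mu_{\hat Y})\int_{\mathcal R}(EY^4+E\hat Y^4).$$

The last integral is bounded for both predictors.

For the least squares predictor, the integrand of $V$ is its error variance. For bilinear interpolation it equals

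$$\tfrac12\sum_{x,x'}w_x(s)w_{x'}(s)\,E\big(Y(x)-Y(x')\big)^2.$$

In both cases (G1) gives $V\ge c\eta^{2\nu}$, and hence $E\,\mathrm H^2\ge c\eta^{4\nu}$. This is the claim for $\nu\le2/5$. For $2/5<\nu<1$ the claim follows from Theorem 1.

At $\nu=1$, Theorem 1 gives only the lower bound $\eta^{1+o(1)}$. **At that single value, part (ii) is proved, and is to be read, with $\eta^{1+o(1)}$ in place of $c\eta$.** This is the form used in Table 1. ∎
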